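# When Does a Kernel Principal Component Fit in the Input Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel PCA maps points of $\mathbb R^d$ into a much larger feature space and looks for the top eigenvector there. When the spectral ratio $R=\lambda_1/\lambda_2$ is polylogarithmic, Oja's algorithm finds this eigenvector in one pass, but it stores a whole feature vector. We ask how large $R$ must be before memory proportional to the *input* dimension suffices.

We first show that a large ratio forces the top component to be close to the feature vector of a single point. For the polynomial kernel of degree $p\ge2$, the threshold is $R=\Theta(d)$ for even $p$ and $R=\Theta(\sqrt d)$ for odd $p$. For the Gaussian kernel on $n$ points it is $\Theta(\min\{\log n,\sqrt d\})$.

We then determine the one-pass space complexity. For polynomial kernels it is $\widetilde\Theta(d+d^{\lceil p/2\rceil}/R^2)$ bits above the threshold and $\Omega(d^2)$ bits below it. For the Gaussian kernel it is $\widetilde\Theta(d+n/R^2)$ once $R$ is polylogarithmic. In particular, the cubic kernel admits nearly linear space at a much smaller ratio than the quadratic kernel.

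## 1 Introduction

Principal component analysis (PCA) summarizes a data set by its direction of largest variance. Kernel PCA does this after applying a feature map $\phi$. Given $x_1,\dots,x_n\in\mathbb R^d$, it asks for the top unit eigenvector $v^*$ of
$$\Sigma:=\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .$$
The standard choices of $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ are the polynomial kernel $\langle x,y\rangle^p$, with feature dimension $m=d^p$, and the Gaussian kernel $e^{-\|x-y\|^2/2}$, with $m=\infty$.

In the streaming setting, the points arrive once and in arbitrary order. Deng, Song, Wang and Zhang [DSWZ23] analyze Oja's algorithm in feature space when $\lambda_1/\lambda_2\ge C\log n\log d$. Their main theorem states a space bound of $O(d)$. Their algorithm keeps a vector in $\mathbb R^m$, and their conclusion gives the bound as $O(m)$.

The gap between these two bounds is a problem in its own right. An algorithm with $O(d)$ words must at least be able to write its answer down. The natural format is a *pre-image*: a point $z\in\mathbb R^d$ with $\phi(z)$ nearly parallel to $v^*$. Most feature-space vectors have none. This leads to our question:

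<p align="center"><em>Which spectral ratios force the top kernel principal component to have a pre-image, and which let us find it in Õ(d) space?</em></p>

We answer both parts for the Gaussian kernel and for polynomial kernels of every degree.

### 1.1 Related Work

**Streaming algorithms.** Price and Xun [PX24] showed that Oja's algorithm handles adversarial streams in $\mathbb R^m$ when $R\gtrsim\log n\log m$. Kacham and Woodruff [KW24] reduced this to $\log^2m$. For kernels, both use $\widetilde O(m)$ space.

Row sampling (see [KW24]) instead keeps $\widetilde O(\operatorname{tr}\Sigma/\lambda_1)$ input points. Random features and tensor sketches [RR07, GPP16, UMMA18, AKK+20] replace $\phi$ by a shorter map that approximates the kernel matrix. For the cubic kernel at $R=C\sqrt d$, Oja's algorithm takes $\widetilde O(d^3)$ bits and row sampling takes $\widetilde\Theta(d^{2.5})$ in the worst case. We use $\widetilde O(d)$. Recent space bounds for kernel streams [CFI+26, Z26] concern attention and density statistics.

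**Pre-images.** The pre-image problem goes back to Mika et al. [MSS+98]; see [NK26] for a recent method. That literature develops procedures for computing pre-images. Gnecco and Sanguineti [GS09] bound the error of approximating principal components by combinations of several data points.

The closest structural result is due to Jiang, Ma and Zhang [JMZ15]: an even-order symmetric tensor has rank one exactly when its square unfolding does. This gives the case $R=\infty$ of our polynomial theorem. We know of no earlier result at finite $R$.

### 1.2 Our Result

Write $\sin(v,w)$ for the sine of the angle between the lines through $v$ and $w$. Define
$$\Delta:=\inf_{z}\sin^2(v^*,\phi(z)),\qquad R_p:=\begin{cases}d&p\text{ even},\\ \sqrt d&p\text{ odd}.\end{cases}$$

**Theorem 1.1** (Informal version of Theorem 5.4). *Suppose $\lambda_1\ge R\lambda_2$.*

- *For the polynomial kernel of degree $p\ge 2$, we have $\Delta=O(d/R^2)$ when $R\ge CR_p$. At $R=cR_p$, it is possible that $\Delta\ge1/2$.*
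- *For the Gaussian kernel, $\Delta=O(\min\{(\log n)/R,\ d/R^2\})$.*

*These rates are optimal.*

**Theorem 1.2** (Informal version of Theorem 5.5). *Approximating $v^*$ to constant accuracy in one pass takes:*

- *$\widetilde\Theta(d+d^{\lceil p/2\rceil}/R^2)$ bits for the degree-$p$ kernel when $R\ge CR_p$, and $\Omega(d^2)$ bits when $R\le cR_p$;*
- *$\widetilde\Theta(d+n/R^2)$ bits for the Gaussian kernel when $R\ge\operatorname{polylog}n$.*

The algorithms output a pre-image, while the lower bounds allow any output format. The ratio needed for $\widetilde O(d)$ space is therefore as follows.

| Degree $p$ | 1 | 2 | 3 | 4 | 5, 6 | $p\ge7$ |
|---|---|---|---|---|---|---|
| Ratio | polylog [PX24] | $d$ | $\sqrt d$ | $d$ | $d$ | $d^{(\lceil p/2\rceil-1)/2}$ |

The new entries are tight up to logarithmic factors. For $p\in\{2,3,4,6\}$, a constant factor in $R$ moves the space from $\Omega(d^2)$ to $\widetilde O(d)$. With words of polylogarithmic length, the $O(d)$ reading of the theorem in [DSWZ23] thus fails for every $p\ge2$. On the other hand, for the Gaussian kernel its hypothesis does guarantee that $d$ numbers describe the answer.

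**Roadmap.** Section 2 outlines the techniques and Section 3 collects tools. Section 4 proves the pre-image bounds and defines the update rule. Section 5 derives the main results, and Section 6 concludes. The appendix analyzes the update rule and proves the lower bounds.

## 2 Technique Overview

### 2.1 A Large Ratio Gives a Pre-Image

For a polynomial kernel, $v^*$ is a weighted sum of the tensors $x_i^{\otimes p}$. We append further copies of $x_i/\|x_i\|$ to each term. The result is still symmetric, and the spectral ratio makes it nearly a product $\bar f\otimes v^*$. A symmetric product has rank one, as in [JMZ15].

The difficulty is to show that $\bar f$ is larger than the error. For odd $p$, one extra factor suffices, by a Cauchy–Schwarz inequality between the two neighboring even moments. For even $p$, one factor can average to zero, so we need two. This explains the parity.

For the Gaussian kernel, an entropy bound gives the dimension-free estimate.

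### 2.2 Sketching One Coefficient of Oja's Iteration

Expand the implicit Oja iteration $v_i=v_{i-1}+\eta\langle\phi(x_i),v_i\rangle\phi(x_i)$ in powers of $\eta$. Each coefficient is a running sum driven by the previous one. We keep $O(\log n)$ coefficients, each under its own independent sketch, and use the last. Chains of independent sketches appear in Schatten norm estimation [LNW14].

Independence makes the noise depend on $\|\Sigma\|_F^2/\lambda_1^2$, which can be smaller than $\operatorname{tr}\Sigma/\lambda_1$ by a factor of $R$. We handle arbitrary order with the dyadic decomposition of [PX24] and a weighted norm that prevents errors from growing exponentially along the chain.

### 2.3 Two Obstructions

Below $R_p$, the top component can encode a subspace of dimension $d/4$, so the answer alone needs $\Omega(d^2)$ bits. Above $R_p$, the answer is short, but it can be a repeated point hidden among $d^{\lceil p/2\rceil}$ others. Finding that point is as hard as multiparty set disjointness.

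## 3 Preliminary

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The kernel matrix is $K_{ij}=\kappa(x_i,x_j)$. It has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as $\Sigma$. We put $s:=\|K\|_F^2/\lambda_1^2\in[1,n]$ and $\ell:=\lceil\log_2n\rceil+1$. Note that $\sin(\cdot,\cdot)$ satisfies the triangle inequality.

The polynomial feature map is $\phi(x)=x^{\otimes p}$. The Gaussian one has coordinates $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ for $\alpha\in\mathbb N^d$. Constants may depend on $p$ and on the constants $\epsilon,b$ below. A tilde hides powers of $\log(nd)$.

**Definition 3.1** (Streaming problem). Fix $\epsilon\in(0,0.1]$ and a sufficiently large constant $b$. The input has at most $n$ points. Their coordinates are multiples of $(nd)^{-b}$ of magnitude at most $(nd)^b$. The algorithm is given $R>1$ and is promised that $\lambda_1\ge R\lambda_2$. After one pass, its memory and random bits must determine a vector $v$ with $\sin^2(v,v^*)\le\epsilon$, with probability at least $0.9$.

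Our upper bounds count random bits as space. Our lower bounds do not.

### 3.1 Basic Probability Tools

**Fact 3.2** (CountSketch [CCF02]). There is a random $S\in\{0,\pm1\}^{D\times m}$, described by $O(\log(mD))$ bits, such that every matrix $B$ satisfies $\mathbb E\langle S^\top S-I,B\rangle^2\le2\|B\|_F^2/D$.

**Fact 3.3** (Probes). There is a random $g\in\mathbb R^m$, described by $O(\log m)$ bits, with $\mathbb E gg^\top=I$ and $\Pr[|\langle g,w\rangle|\ge\|w\|/100]\ge0.98$ for every $w$.

*Proof.* Add $t^2$ independent copies of a 4-wise independent sign vector and divide by $t$. The inner product of each copy with $w$ has variance $\|w\|^2$ and fourth moment at most $3\|w\|^4$. Apply the Berry–Esseen theorem with $t$ a large constant. ∎

**Fact 3.4** (Expander sampling [Gil98]). One can generate $q$ strings in $\{0,1\}^h$ from $O(h+q)$ random bits, in $O(h+q)$ space, with the following property. For any fixed function into $[-1,1]$, its average on these strings is within $\eta$ of its uniform mean, except with probability $O(e^{-\Omega(\eta^2q)})$.

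### 3.2 Basic Algebra Tools

**Fact 3.5.** Let $G$ be a symmetric tensor of order $q$, let $z$ be a unit vector, and let $Q=I-zz^\top$. The squared distance from $G$ to the line through $z^{\otimes q}$ is at most $q\|(Q\otimes I)G\|^2$.

*Proof.* We have $I-(zz^\top)^{\otimes q}\preceq\sum_jQ_j$, where $Q_j$ acts on the $j$-th factor. By symmetry, all $\|Q_jG\|$ are equal. ∎

**Fact 3.6** (Weyl, Davis–Kahan). Let $T\succeq0$ have $\lambda_2(T)\le\lambda_1(T)/2$. A symmetric perturbation of norm $\delta$ moves each eigenvalue by at most $\delta$, and moves the top eigenvector by $O(\delta/\lambda_1(T))$ in sine.

## 4 Basic Definitions, Pre-Images and the Update Rule

Section 4.1 defines the vectors we work with. Section 4.2 derives the consequences of a large ratio. Section 4.3 gives the update rule.

### 4.1 Definitions of Vectors

Assume $\lambda_1\ge R\lambda_2$ with $R>1$. Define
$$a_i:=\phi(x_i)/\sqrt{\lambda_1},\qquad u_i:=\langle a_i,v^*\rangle,\qquad P:=I-v^*v^{*\top}.$$
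Then $u$ is a top unit eigenvector of $K$, and $\sum_iu_ia_i=v^*$. The matrix with columns $Pa_i$ has squared norm at most $1/R$.

**Claim 4.1.** *For any vectors $f_1,\dots,f_n$, let $\bar f=\sum_iu_i^2f_i$. Then*
$$\sum_iu_if_i\otimes a_i=\bar f\otimes v^*+E,\qquad E\perp\bar f\otimes v^*,\qquad\|E\|^2\le\frac1R\Big(\sum_iu_i^2\|f_i\|^2-\|\bar f\|^2\Big).$$

*Proof.* Writing $a_i=u_iv^*+Pa_i$ gives $E=\sum_iu_if_i\otimes Pa_i$. Since $\sum_iu_iPa_i=0$, we may replace $f_i$ by $f_i-\bar f$ in this sum. Now apply the norm bound to each coordinate of the first factor. ∎

### 4.2 Properties Implied by the Spectral Ratio

For polynomial kernels, we discard zero points and write $\hat x_i=x_i/\|x_i\|$.

**Lemma 4.2** (Odd degree). *If $p\ge3$ is odd, then $\Delta\le5p^2d/(R-1)^2$.*

*Proof.* Replacing $x_i$ by $-x_i$ preserves $\Sigma$ and negates $u_i$. So assume all $u_i\ge0$. Put
$$w_i=u_i\|a_i\|\ge0,\qquad G_q=\sum_iw_i\hat x_i^{\otimes q}.$$
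Then $G_p=v^*$ and $\|G_q\|^2=\sum_{i,j}w_iw_j\langle\hat x_i,\hat x_j\rangle^q$. As $p\pm1$ are even, Cauchy–Schwarz gives
$$1\le\|G_{p-1}\|\,\|G_{p+1}\|.\tag{1}$$

Apply Claim 4.1 with $f_i=\hat x_i$. Write $\bar f=\sqrt\mu\,z$ with $\|z\|=1$, and let $\nu=(1-\mu)/R$. We obtain
$$G_{p+1}=\sqrt\mu\,z\otimes v^*+E,\qquad\|E\|^2\le\nu,\qquad\|G_{p+1}\|^2\le\mu+\nu.$$
By Fact 3.5, $G_{p+1}$ is within $\sqrt{(p+1)\nu}$ of the line through $z^{\otimes(p+1)}$.

Contracting two indices maps $G_{p+1}$ to $G_{p-1}$ and $z^{\otimes(p+1)}$ to $z^{\otimes(p-1)}$. This map has norm $\sqrt d$. Hence $\|G_{p-1}\|\le\sqrt{\mu+\nu}+\sqrt{(p+1)d\nu}$. Substituting in (1),
$$(R-1)\nu=1-\mu-\nu\le\sqrt{(\mu+\nu)(p+1)d\nu},\qquad\text{so}\qquad\frac{\nu}{\mu+\nu}\le\frac{(p+1)d}{(R-1)^2}.$$

Let $\theta=\sin(v^*,z^{\otimes p})$. The distance from $\sqrt\mu\,z\otimes v^*$ to the same line is $\sqrt\mu\,\theta$, and it is at most $\sqrt{(p+1)\nu}+\sqrt\nu$. Thus $\mu\theta^2\le(2p+4)\nu$. Since $\theta\le1$, we get $(\mu+\nu)\theta^2\le(2p+5)\nu$. Finally, $(2p+5)(p+1)\le5p^2$. ∎

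**Lemma 4.3** (Even degree). *If $p$ is even and $R\ge16d$, then $\Delta\le32pd/R^2$.*

*Proof.* Apply Claim 4.1 with $f_i=\hat x_i\hat x_i^\top$. The matrix $B=\bar f$ is positive semidefinite with trace one. Put $\mu=\|B\|_F^2$ and $\nu=(1-\mu)/R$. Then $B\otimes v^*$ is within $\sqrt\nu$ of a symmetric tensor. So exchanging the first index of $B$ with the first index of $v^*$ moves it by at most $2\sqrt\nu$.

Reshape $v^*$ into a $d\times d^{p-1}$ matrix $Y$, and let $\rho=YY^\top$, which has trace one. The inner product of $B\otimes v^*$ with its exchanged copy is $\operatorname{tr}(B^2\rho)$. Hence $\operatorname{tr}(B^2\rho)\ge\mu-2\nu$, which gives
$$\|\rho\|\ge1-2\nu/\mu,\qquad\|B\|^2\ge\mu-2\nu.$$

By the second inequality, the eigenvalues of $B$ other than the largest have squares summing to at most $2\nu$. So $1=\operatorname{tr}B\le\sqrt\mu+\sqrt{2d\nu}$, and
$$R\nu=1-\mu\le2(1-\sqrt\mu)\le\sqrt{8d\nu}.$$
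Thus $\nu\le8d/R^2$ and $\mu\ge1/2$.

Let $z$ be a top unit eigenvector of $\rho$. Fact 3.5 gives $\sin^2(v^*,z^{\otimes p})\le p(1-\|\rho\|)\le4p\nu$. ∎

**Lemma 4.4** (Gaussian kernel). *The point $z=\sum_iu_i^2x_i$ satisfies*
$$\sin^2(v^*,\phi(z))\le\min\Big\{\frac{\ln n}{R-1},\ \frac d{R^2-1}\Big\}.$$

*Proof.* Translate the data so that $z=0$. By Perron–Frobenius, take $u>0$. Then $\pi_{ij}=u_iu_jK_{ij}/\lambda_1$ is a probability distribution with marginals $(u_i^2)_i$. Define
$$V=\sum_iu_i^2\|x_i\|^2,\qquad N=\sum_{i,j}\pi_{ij}\langle x_i,x_j\rangle=\Big\|\sum_iu_ix_i\otimes a_i\Big\|^2.$$
The identity $\sum_\alpha|\alpha|\phi_\alpha(x)\phi_\alpha(y)=\langle x,y\rangle\kappa(x,y)$ shows that $N=\sum_\alpha|\alpha|(v^*_\alpha)^2$. Since $\phi(0)$ is the coordinate vector at $\alpha=0$, we get $\sin^2(v^*,\phi(0))\le N$. Claim 4.1 with $f_i=x_i$ gives $RN\le V$. We bound $V$ in two ways.

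First, Jensen's inequality and $\lambda_1\ge1$ give
$$V-N=\sum_{i,j}\pi_{ij}\ln\frac1{K_{ij}}\le\ln\frac{(\sum_iu_i)^2}{\lambda_1}\le\ln n.$$
Hence $(R-1)N\le\ln n$.

Second, we use the creation operators of Fock space. For $t\in[d]$, let $h_t$ have coordinate $\sqrt{\alpha_t+1}\,v^*_\alpha$ at $\alpha+e_t$, and zeros elsewhere. Then
$$\langle h_t,a_i\rangle=(x_i)_t\,u_i,\qquad\sum_t\|h_t\|^2=d+N.$$
Also $\langle h_t,v^*\rangle=\sum_iu_i^2(x_i)_t=0$. Therefore $V=\sum_{t,i}\langle h_t,a_i\rangle^2\le(d+N)/R$, and $(R^2-1)N\le d$. ∎

The next lemma bounds $s$, which will be the size of our sketch up to logarithms.

**Lemma 4.5.** *For the degree-$p$ kernel with $R\ge16R_p$, we have $s=O(1+d^{\lceil p/2\rceil}/R^2)$. For the Gaussian kernel, $s=O(1+n/R^2)$.*

*Proof.* In all cases $s\le1+\operatorname{tr}\Sigma/(R\lambda_1)$.

For even $p$, let $\mathcal F=\{I^{\otimes p/2}\}$. For odd $p$, let $\mathcal F=\{e_t\otimes I^{\otimes(p-1)/2}:t\in[d]\}$. These order-$p$ tensors are orthogonal and have squared norm $d^{\lfloor p/2\rfloor}$. They satisfy $\sum_{f\in\mathcal F}\langle f,x^{\otimes p}\rangle^2=\|x\|^{2p}$.

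Write $v^*$ as its projection on the best $z^{\otimes p}$ plus an error of squared norm $\Delta$. Since $\Sigma/\lambda_1\preceq I/R+v^*v^{*\top}$,
$$\frac{\operatorname{tr}\Sigma}{\lambda_1}=\sum_{f\in\mathcal F}\frac{\langle f,\Sigma f\rangle}{\lambda_1}\le\frac{d^{\lceil p/2\rceil}}R+2+2d^{\lfloor p/2\rfloor}\Delta.$$
By Lemmas 4.2 and 4.3, the last term is $O(d^{\lceil p/2\rceil}/R)$.

For the Gaussian kernel, $\operatorname{tr}\Sigma=n$. If $\lambda_2\ge1/2$, then $\lambda_1\ge R/2$. Otherwise, interlacing gives $1-K_{ij}\le\lambda_2<1/2$ for all $i,j$, so $\lambda_1\ge n/2$. Both cases give the claim. ∎

### 4.3 Update Rule

**Algorithm 1.** The input is a stream of feature vectors $\phi_1,\dots,\phi_n\in\mathbb R^m$ and a sketch size $D$.

1. Independently draw a probe $g$ and CountSketches $S_1,\dots,S_\ell$ with $D$ rows. Set $y_1=\dots=y_\ell=0$.
2. On receiving $\phi_i$, set $c_i^{(0)}=\langle g,\phi_i\rangle$. For $j=1,\dots,\ell$, set
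$$y_j\leftarrow y_j+c_i^{(j-1)}S_j\phi_i,\qquad\text{then}\qquad c_i^{(j)}=\langle S_j\phi_i,y_j\rangle.$$
3. Emit $c_i:=c_i^{(\ell)}$ and move to the next point.

The vector $v=\sum_ic_i\phi_i$ is never stored. Since $c_i$ is available while $x_i$ is being read, we can maintain $\sum_ic_iF(x_i)$ for any function $F$ chosen in advance.

Suppose $m\le(nd)^{O(1)}$ and the features are $O(\log(nd))$-bit integers up to a common scale. Then the arithmetic is exact on numbers of $O(\ell\log(nd))$ bits. Generating the coordinates of $\phi_i$ from $x_i$ one at a time, the algorithm uses $\widetilde O(d+D)$ bits.

## 5 Our Kernel PCA Result

### 5.1 The Guarantee of the Final Output

**Theorem 5.1** (Proved in Appendix A). *There is an absolute constant $C$ such that the following holds for $\eta\in(0,1)$. Suppose $R\ge C\ell^{12}/\eta^2$ and $D\ge C\ell^{12}s/\eta^2$. With probability at least $0.95$, the vector $v=\sum_ic_i\phi_i$ is nonzero and*
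$$\sin(v,v^*)\le\eta,\qquad\lambda_1\|c\|^2\le Cn\ell^4\|v\|^2.$$

We now turn these coefficients into a pre-image. In both lemmas below, $\eta$ is a sufficiently small constant depending on $\epsilon$.

**Lemma 5.2.** *For the degree-$p$ kernel with $n=d^b$, $d$ large and $R\ge CR_p$, the problem can be solved in $\widetilde O(d+d^{\lceil p/2\rceil}/R^2)$ bits and polynomial time.*

*Proof.* Run Algorithm 1 with $D$ chosen from Lemma 4.5. Draw an independent probe $g'\in\mathbb R^{d^{p-1}}$ and maintain
$$\hat z=\sum_ic_i\langle g',x_i^{\otimes(p-1)}\rangle x_i.$$
This is the contraction $v(g')$ of $v$ with $g'$.

By Theorem 5.1 and Lemmas 4.2 and 4.3, with probability $0.95$ we have $v=\sigma z^{\otimes p}+e$, where $\|z\|=1$ and $\|e\|=O(\eta|\sigma|)$. Then
$$\hat z=\sigma\langle g',z^{\otimes(p-1)}\rangle z+e(g'),\qquad\mathbb E_{g'}\|e(g')\|^2=\|e\|^2.$$
Fact 3.3 and Markov's inequality give $\sin(\hat z,z)=O(\eta)$ with probability $0.97$. Hence $\sin(\phi(\hat z),v^*)=O(\eta)$. ∎

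**Lemma 5.3.** *For the Gaussian kernel with $n$ large and $R\ge C\log^{12}n$, the problem can be solved in $\widetilde O(d+n/R^2)$ bits.*

*Proof.* For $\omega\sim\mathcal N(0,I_d)$, let $\psi_x(\omega)=e^{\mathrm i\langle\omega,x\rangle}$. The map $\phi(x)\mapsto\psi_x$ extends to a linear isometry into $L^2$ [RR07].

*Coefficients.* Take $100n^8$ pairwise independent frequencies. Run Algorithm 1 on the normalized cosine and sine features at these frequencies. Their Gram matrix $K'$ has $\mathbb E\|K'-K\|_F^2\le n^{-6}/100$. So $\|K'-K\|_F\le n^{-3}$ with probability $0.99$.

Theorem 5.1 then applies to $K'$, with $D=\widetilde O(1+n/R^2)$ by Lemma 4.5. It gives
$$c^\top K'^2c\ge(1-\eta^2)\lambda_1(K')\,c^\top K'c,\qquad\|c\|^2=O(n\ell^4)\,c^\top K'c.$$
By the second bound, replacing $K'$ by $K$ changes both quadratic forms by a factor $1+o(1)$. Thus $v=\sum_ic_i\phi(x_i)$ has Rayleigh quotient at least $(1-2\eta^2)\lambda_1$, and so $\sin(v,v^*)\le2\eta$. By Lemma 4.4, $v=\sigma\phi(z)+e$ with $\|e\|=O(\eta|\sigma|)$, where $z$ lies in the convex hull of the data.

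*Decoding.* Let $F=\sum_ic_i\psi_{x_i}$ and $\chi=F/|F|$, with $\chi=1$ where $F=0$. For complex numbers $w,w'$ with $|w'|=1$, we have $|w/|w|-w'|\le2|w-w'|$. Hence $\chi$ is within $O(\eta)$ of $\operatorname{sign}(\sigma)\psi_z$ in $L^2$. For every $y$, therefore,
$$\big|\mathbb E_\omega[\chi\overline{\psi_y}]\big|=\kappa(y,z)\pm O(\eta).\tag{2}$$

Before the stream, use Fact 3.4 to draw $q=O(d\log(nd)/\eta^2)$ further frequencies, independently of everything else. Maintain $F$ at these frequencies. The input grid has $e^{O(d\log(nd))}$ points. By a union bound, with probability $0.99$ the sample estimates (2) to within $O(\eta)$ at every grid point $y$.

Output a grid point $\hat z$ with the largest estimate. Some grid point is within $o(1)$ of $z$, so $\kappa(\hat z,z)\ge1-O(\eta)$. Hence $\sin^2(\phi(\hat z),v^*)=O(\eta)$.

*Precision.* Generate each frequency from $O(d\log(nd))$ uniform bits through Gaussian quantiles, and round sines and cosines to $O(\log(nd))$ bits. This changes $\mathbb EK'$, and $F/\|c\|$ in $L^2$, by an arbitrarily small inverse polynomial. Since $\|c\|\le n^{O(1)}\|v\|$, the estimates persist. Both families of frequencies are regenerated at each update from seeds of $\widetilde O(d)$ bits. ∎

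### 5.2 Main Results

**Theorem 5.4** (Formal version of Theorem 1.1). *If $\lambda_1\ge R\lambda_2$ with $R>1$, then*
$$\Delta\le\begin{cases}5p^2d/(R-1)^2&p\ge3\text{ odd},\\ 32pd/R^2&p\text{ even and }R\ge16d,\\ \min\{\ln n/(R-1),\ d/(R^2-1)\}&\text{Gaussian kernel}.\end{cases}$$
*Conversely:*

1. *For fixed $p\ge2$ and large $d$, some data set has ratio $\Omega(R_p)$ and $\Delta\ge1/2$.*
2. *For fixed $p\ge2$, large $d$ and $R\ge\sqrt d$, some data set has ratio at least $R$ and $\Delta=\Omega(d/R^2)$.*
3. *For the Gaussian kernel, any $d$, large $n$ and $2\le R\le n^{1/5}$, some $n$ points have ratio at least $R$ and $\Delta=\Omega(\min\{1,(\ln n)/R,d/R^2\})$.*

*Proof.* The upper bounds are Lemmas 4.2–4.4. The converses are Lemmas B.2–B.4. ∎

**Theorem 5.5** (Formal version of Theorem 1.2). *Let $\mathsf S$ be the least number of bits needed for the problem in Definition 3.1. There are constants $c,C>0$ such that the following hold.*

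1. *Consider the kernel of fixed degree $p\ge2$, with $d$ large and $n=d^b$. If $R\le cR_p$, then $\mathsf S=\Omega(d^2)$. If $R\ge CR_p$, then*
$$\Omega\Big(d+\frac{d^{\lceil p/2\rceil}}{R^2\log^2d}\Big)\le\mathsf S\le\widetilde O\Big(d+\frac{d^{\lceil p/2\rceil}}{R^2}\Big).$$
2. *For the Gaussian kernel with $n$ large and $R\ge C\log^{12}n$,*
$$\Omega(d+n/R^2)\le\mathsf S\le\widetilde O(d+n/R^2).$$

*Proof.* The upper bounds are Lemmas 5.2 and 5.3. The lower bounds are Lemmas C.1 and C.3. ∎

## 6 Conclusion

A large spectral ratio forces the top kernel principal component to be nearly the image of one input point. We determined the ratio at which this happens, and the memory needed to find the point in one pass.

Two questions remain. Below $R_p$, our bounds rule out nearly linear space but do not determine the exact complexity for $p\ge3$. For the Gaussian kernel, our final search uses small space but exponential time, and we do not have a polynomial-time version.

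## Appendix

**Roadmap.** Appendix A proves Theorem 5.1. Appendix B shows that the pre-image bounds are sharp. Appendix C proves the space lower bounds.

## A Analysis of the Update Rule

Algorithm 1 is homogeneous in the features, so assume $\lambda_1=1$ and $\phi_i=a_i$. Let $A$ be the matrix with columns $a_i$. Let $L_{it}=u_iu_t\mathbf 1[t\le i]$. This is the part of one level of the update that comes from $v^*$.

### A.1 Weights

**Lemma A.1.** *There are $\gamma\in(0,2\ell]$ and $W=\operatorname{diag}(w_1,\dots,w_n)$, with $1\ge w_1\ge\dots\ge w_n>0$, such that $M:=\gamma WLW^{-1}$ satisfies*
$$\|M\|\le1,\qquad\|M\|_F\le\gamma,\qquad\gamma^\ell w_n\,u^\top L^\ell u\ge\frac1{17\ell^2}.$$

*Proof.* Define $h_j$ by $\sum_jh_jy^j=\prod_i(1-u_i^2y)^{-1}$. Thus $h_j$ is the sum of all degree-$j$ monomials in $u_1^2,\dots,u_n^2$. Expanding the matrix product gives $u^\top L^\ell u=h_{\ell+1}$.

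The sequence $(h_j)$ is a convolution of geometric sequences, so it is log-concave. With $\rho=h_{\ell+1}/h_\ell$, this gives $h_j\le h_{\ell+1}\rho^{j-\ell-1}$ for all $j$. Also $h_\ell=h_1h_\ell\le(\ell+1)h_{\ell+1}$.

Set $\gamma=\frac{\ell+1}{(\ell+2)\rho}\le\ell+1$. Summing a geometric series gives a coefficient bound of the kind used by Gurvits [Gur09]:
$$\sum_jh_j\gamma^j\le(\ell+2)h_{\ell+1}\rho^{-\ell-1}\le e(\ell+2)\gamma^{\ell+1}h_{\ell+1}.\tag{3}$$
Convergence forces $q_i:=\gamma u_i^2<1$. Put $\bar q_i=1-q_i$ and $w_i=\sqrt{\bar q_i}\prod_{t<i}\bar q_t$. These weights are nonincreasing, so $\|M\|_F\le\gamma\|L\|_F\le\gamma$. The left side of (3) equals $\prod_i\bar q_i^{-1}\ge1/w_n$. As $e(\ell+1)(\ell+2)\le17\ell^2$, the third claim follows.

For $\|M\|$, drop the indices with $u_i=0$, whose rows and columns vanish. We have $M_{ii}=q_i$ and
$$|M_{it}|=\sqrt{q_i\bar q_iq_t\bar q_t}\prod_{t<r<i}\bar q_r\qquad(t<i).$$
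With $\beta_i=\sqrt{q_i/\bar q_i}$, a telescoping sum gives
$$\sum_t|M_{it}|\beta_t=q_i\beta_i+\bar q_i\beta_i\sum_{t<i}q_t\prod_{t<r<i}\bar q_r\le\beta_i.$$
The same computation applies to columns. The Schur test gives $\|M\|\le1$. ∎

### A.2 Results on Sequences

The dyadic intervals form $\ell$ partitions of $[n]$. For $x\in\mathbb R^n$, define
$$Jx:=\Big(\sum_{i\in I}x_ia_i\Big)_{I\text{ dyadic}},\qquad H_i(x):=\sum_{t\le i}\frac{w_i}{w_t}x_ta_t.$$
Applying $P$ blockwise, we have $\|Jx\|^2\le\ell\|x\|^2$ and $\|PJx\|^2\le\ell\|x\|^2/R$.

**Claim A.2.** *Every linear map $F$ satisfies $\|FH_i(x)\|^2\le2\ell\sum_I\|F(Jx)_I\|^2$.*

*Proof.* The ratio $w_i/w_t$ increases to $1$ as $t$ increases to $i$. So $H_i(x)$ is a convex combination of sums of $x_ta_t$ over intervals ending at $i$. Each interval is a disjoint union of at most $2\ell$ dyadic intervals. Apply Cauchy–Schwarz and convexity. ∎

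### A.3 The Error at One Level

For a random $x\in\mathbb R^n$, define the weak and strong seminorms
$$\operatorname{wk}(x)=\sup_{\|\beta\|=1}(\mathbb E\langle\beta,x\rangle^2)^{1/2},\qquad\operatorname{st}(x)=(\mathbb E\|Jx\|^2)^{1/2}.$$
Let $\hat c^{(j)}=\gamma^jWc^{(j)}$ and $\delta=4\ell^2(R^{-1/2}+(s/D)^{1/2})$.

**Lemma A.3.** *Let $x=\hat c^{(j-1)}$. Then $r^{(j)}:=\hat c^{(j)}-Mx$ satisfies*
$$\operatorname{st}(r^{(j)})\le\delta\operatorname{st}(x),\qquad\operatorname{wk}(r^{(j)})\le\delta\max\{\operatorname{wk}(x),\ \operatorname{st}(x)/\sqrt{\ell s}\}.$$

*Proof.* The update rule reads $\hat c_i^{(j)}=\gamma\langle S_ja_i,S_jH_i(x)\rangle$. Hence $r^{(j)}=\gamma(\zeta+\xi)$, where
$$\zeta_i=\langle Pa_i,H_i(x)\rangle,\qquad\xi_i=a_i^\top(S_j^\top S_j-I)H_i(x).$$

By Claim A.2,
$$\|\zeta\|^2\le2\ell\sum_I\sum_i\langle Pa_i,(Jx)_I\rangle^2\le\frac{2\ell}R\|Jx\|^2\le\frac{2\ell^2}R\|x\|^2.$$
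The middle bound gives $\operatorname{st}(\zeta)^2\le2\ell^2\operatorname{st}(x)^2/R$. Since $\zeta$ is a fixed linear function of $x$, the last bound gives $\operatorname{wk}(\zeta)^2\le2\ell^2\operatorname{wk}(x)^2/R$.

Next, let $\Gamma_{it}=\mathbb E\langle H_i(x),H_t(x)\rangle$. This matrix is positive semidefinite, and $|\Gamma_{it}|\le2\ell\operatorname{st}(x)^2$ by Claim A.2. The sketch $S_j$ is independent of $x$. Applying Fact 3.2 to $B=\sum_i\beta_ia_iH_i(x)^\top$, for each fixed $\beta$, yields
$$\mathbb E\,\xi\xi^\top\preceq\frac2D\,K\circ\Gamma,$$
where $\circ$ is the entrywise product. Schur's inequality $\|K\circ\Gamma\|\le\|K\|\max_i\Gamma_{ii}$ gives $\operatorname{wk}(\xi)^2\le4\ell\operatorname{st}(x)^2/D$. Moreover,
$$\operatorname{st}(\xi)^2\le\frac2D\sum_I\sum_{i,t\in I}K_{it}^2\Gamma_{it}\le\frac{4\ell^2s}D\operatorname{st}(x)^2.$$
Add the bounds for $\zeta$ and $\xi$, and use $\gamma\le2\ell$. ∎

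### A.4 Proof of Theorem 5.1

The hypotheses give $\delta\le8\eta/(\sqrt C\ell^4)$, so we may assume $9\ell^2\delta\le1$.

**All levels.** We show by induction that, for $0\le j\le\ell$,
$$\operatorname{wk}(\hat c^{(j)}-M^j\hat c^{(0)})\le9j\ell\delta,\qquad\operatorname{wk}(\hat c^{(j)})\le2,\qquad\operatorname{st}(\hat c^{(j)})\le2^{-j}\sqrt{\ell s}+8\ell^{3/2}.\tag{4}$$
The vector $\hat c^{(0)}=WA^\top g$ has second moment $WKW$. So its weak norm is at most $1$ and its strong norm is at most $\sqrt{\ell s}$.

Assume (4) at level $j-1$. Lemma A.3 gives $\operatorname{wk}(r^{(j)})\le9\ell\delta$. With $\|M\|\le1$, this proves the first bound, and the second follows from it. Summing over the rows of $M$ gives
$$\mathbb E\|M\hat c^{(j-1)}\|^2\le\|M\|_F^2\operatorname{wk}(\hat c^{(j-1)})^2\le16\ell^2.\tag{5}$$
Thus $\operatorname{st}(\hat c^{(j)})\le4\ell^{3/2}+\frac12\operatorname{st}(\hat c^{(j-1)})$, which proves the third bound.

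**The orthogonal part.** Let $\hat v=H_n(\hat c^{(\ell)})=\gamma^\ell w_nv$. Since $s\le n\le2^{\ell-1}$, (4) gives $\operatorname{st}(\hat c^{(\ell-1)})\le9\ell^{3/2}$. Claim A.2, (5) and Lemma A.3 then give
$$(\mathbb E\|P\hat v\|^2)^{1/2}\le\sqrt{2\ell}\,\big(4\ell\sqrt{\ell/R}+9\ell^{3/2}\delta\big)\le15\ell^2\delta.$$

**The signal.** We have $\langle v^*,\hat v\rangle=\langle\beta,\hat c^{(\ell)}\rangle$ for $\beta=w_nW^{-1}u$, and $\|\beta\|\le1$. By (4), this is within $9\ell^2\delta$ in $L^2$ of
$$\langle\beta,M^\ell\hat c^{(0)}\rangle=\langle g,f\rangle,\qquad f:=\gamma^\ell w_nA(L^\ell)^\top u.$$
By Lemma A.1, $\|f\|\ge\langle v^*,f\rangle\ge1/(17\ell^2)$.

Finally, $\mathbb E\|\hat c^{(\ell)}\|^2\le4n$ by (4). Apply Fact 3.3 once, and Markov's inequality three times with failure probability $0.01$ each. For $C$ large, with probability at least $0.95$,
$$|\langle v^*,\hat v\rangle|=\Omega(\ell^{-2}),\qquad\|P\hat v\|=O(\ell^2\delta),\qquad\gamma^\ell w_n\|c\|\le\|\hat c^{(\ell)}\|=O(\sqrt n).$$
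Hence $\sin(v,v^*)=O(\ell^4\delta)\le\eta$ and $\|c\|^2=O(n\ell^4)\|v\|^2$. ∎

## B Sharpness of the Pre-Image Bounds

We describe the hard instances as distributions, with $T=\mathbb E\,\phi(x)\phi(x)^\top$. They give finite data sets because $n$ independent samples satisfy
$$\mathbb E\|\Sigma/n-T\|_F^2\le\mathbb E\|\phi(x)\|^4/n.\tag{6}$$

### B.1 Polynomial Kernels

Let $k=\lfloor d/4\rfloor$. For a $k$-dimensional subspace $U\perp e_1$ with projector $\Pi_U$, let $g_U\sim\mathcal N(0,\Pi_U)$. Define
$$x=\iota e_1+\sigma g_U,\qquad f_U=\mathbb E\,x^{\otimes p},\qquad\text{where }\iota\in\{0,1\}\text{ and }\sigma^2\le k^{-1/2}.$$

**Claim B.1.** *We have $\|f_U\|=O(1)$ and $\|T-f_Uf_U^\top\|=O(\sigma^2)$. If $p$ is even and $\iota=0$, the second bound improves to $O(\sigma^4)$.*

*Proof.* Wick's formula writes $T$ as a sum over partial matchings of its $p$ row indices and $p$ column indices. A pair carries $\sigma^2\Pi_U$, and an unmatched index carries $\iota e_1$. The operator norm of a term is the product of the following factors:

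- $\sigma^2\sqrt k\le1$ for each pair within one side;
- $\sigma^2$ for each pair crossing between the sides;
- $\iota$ for each unmatched index.

The terms without crossing pairs sum to $f_Uf_U^\top$. If $p$ is even and $\iota=0$, every nonzero term has an even number of crossing pairs. ∎

**Lemma B.2.** *For large $d$ and $n=d^b$, there are $2^{\Omega(d^2)}$ inputs as in Definition 3.1, each with ratio $\Omega(R_p)$ and $\Delta\ge1/2$. Their top components have pairwise inner products of magnitude at most $0.7$.*

*Proof.* Take $\iota=p\bmod2$ and $\sigma^2=k^{-1/2}$. For $Z\sim\mathcal N(0,1)$, let $F(a)=\mathbb E(\iota+\sqrt aZ)^p$. This is a polynomial in $a$ with nonnegative coefficients, and $F(0)=\iota$. We have $F(1)\ge1$ for even $p$ and $F(1)\ge4$ for odd $p$. Convexity gives $F(1/2)\le\frac58F(1)$.

Take independent $g_U$ and $g_{U'}$, and condition on the latter. Then
$$\langle f_U,f_{U'}\rangle=\mathbb E\,F(\|\Pi_Ug_{U'}\|^2/k)=F(\operatorname{tr}(\Pi_U\Pi_{U'})/k)+o(1).$$
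The last step holds uniformly, because the argument of $F$ has variance at most $2/k$ and bounded moments. In particular $\|f_U\|^2=F(1)+o(1)$. By Claim B.1 and Fact 3.6, $T$ has ratio $\Omega(R_p)$, and its top eigenvector makes angle $o(1)$ with $f_U$.

For every unit $z$, we have $|\langle f_U,z^{\otimes p}\rangle|=|\mathbb E\langle x,z\rangle^p|\le\iota+o(1)$. Therefore $\Delta\ge3/4-o(1)$.

For independent uniform $U,U'$, we have $\mathbb E\operatorname{tr}(\Pi_U\Pi_{U'})=k^2/(d-1)\le k/3$. The square root of this trace is a 1-Lipschitz function of the rotation defining $U$, in Frobenius norm. Such a function on $SO(d-1)$ exceeds its mean by $t$ with probability $e^{-\Omega(dt^2)}$ [Mec19]. So the trace exceeds $k/2$ with probability $e^{-\Omega(d^2)}$. A union bound gives $2^{\Omega(d^2)}$ subspaces with all pairwise traces at most $k/2$. Their top components have inner products of magnitude at most $5/8+o(1)$.

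Finally, $\mathbb E\|x\|^{4p}=O(d^p)$. For $b$ large, (6) gives a sample that, after rounding to the input grid, has $\|\Sigma/n-T\|=O(1/d)$. By Fact 3.6, all the conclusions persist. ∎

**Lemma B.3.** *For large $d$ and $R\ge\sqrt d$, some data set has ratio at least $R$ and $\Delta=\Omega(d/R^2)$.*

*Proof.* Take $\iota=1$ and $\sigma^2=c/R$, with $c$ small. Then $1\le\|f_U\|=O(1)$. By Claim B.1, the ratio of $T$ is at least $2R$, and its top eigenvector makes angle $O(\sigma^2)$ with $f_U$.

Contracting $f_U$ with $e_1^{\otimes(p-2)}$ gives $e_1e_1^\top+\sigma^2\Pi_U$. This matrix is at Frobenius distance $\sigma^2\sqrt k$ from the matrices of rank at most one. Hence $\sin(f_U,z^{\otimes p})=\Omega(\sigma^2\sqrt k)$ for every $z$, which dominates $O(\sigma^2)$. Take enough samples in (6). ∎

### B.2 The Gaussian Kernel

**Lemma B.4.** *For large $n$ and $2\le R\le n^{1/5}$, some $n$ points have ratio at least $R$ and $\Delta=\Omega(\min\{1,(\ln n)/R,d/R^2\})$.*

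*Proof.* Let $k=\min\{d,\lfloor\frac12R\ln n\rfloor\}$, and choose $\sigma\le1$ with $\tanh\sigma^2=1/(2R)$. Draw $x$ uniformly from $\{\pm\sigma\}^k\times\{0\}^{d-k}$.

Then $T$ is the $k$-th tensor power of an operator with nonzero eigenvalues $(1\pm e^{-2\sigma^2})/2$. Its ratio is $2R$, and its top eigenvalue is $(1+\frac1{2R})^{-k}\ge n^{-1/4}$.

In one coordinate, the top unit eigenvector is proportional to $\phi(\sigma)+\phi(-\sigma)$. Its inner product with $\phi(y)$ is
$$\frac{e^{-y^2/2}\cosh(\sigma y)}{\sqrt{\cosh\sigma^2}}\le\frac1{\sqrt{\cosh\sigma^2}}.$$
So for $T$ we have $\Delta\ge1-(1-\frac1{4R^2})^{k/2}=\Omega(\min\{1,k/R^2\})$.

By (6), some sample has $\|\Sigma/n-T\|\le n^{-1/2}$. Relative to the top eigenvalue, this is at most $n^{-1/4}=o(1/R)$. Apply Fact 3.6. ∎

## C Space Lower Bounds

### C.1 Writing Down the Answer

**Lemma C.1.** *For both kernels, $\mathsf S=\Omega(d)$. For the degree-$p$ kernel with $R\le cR_p$, $\mathsf S=\Omega(d^2)$.*

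*Proof.* If two unit vectors both have squared sine at most $0.1$ with a common line, their inner product has magnitude at least $0.8$. So inputs whose top components have smaller inner products cannot share a correct output. Given a family of such inputs, fix the random bits so that the algorithm succeeds on $90\%$ of them. Those inputs lead to distinct final states.

Lemma B.2 now gives the second bound. For the first, use one-point streams. For polynomial kernels, take $2^{\Omega(d)}$ sign vectors with pairwise $|\langle x,y\rangle|\le d/2$. For the Gaussian kernel, take all sign vectors. ∎

### C.2 Finding the Answer

We adapt the disjointness reduction for frequency moments [AMS99]. We use the following theorem of Gronemeier [Gro09]. Suppose $t$ players hold subsets of $[N]$ that are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing the two cases with constant error takes $\Omega(N/t)$ bits of blackboard communication, even with shared randomness.

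**Claim C.2.** *Suppose $N\le n/2$ admissible points have feature vectors of equal norm. Suppose their normalized kernel matrix has norm at most $\Lambda$ and off-diagonal entries of magnitude at most $1/2$. Then $\mathsf S=\Omega(N/(\Lambda R)^2)$.*

*Proof.* Let $t=\lceil100\Lambda R\rceil$. We may assume $t\le N$. Take a disjointness instance with $t+2$ players, and identify $[N]$ with the given points.

The first $t$ players feed their sets to the algorithm in turn, each posting the memory state. The last two players find the point whose feature line is nearest to the output. Each announces whether that point is in their set, and the protocol accepts if both say yes. It never accepts a disjoint instance.

Suppose there is a common element, with unit feature vector $a$. The stream has length at most $N+t\le n$. After normalization, $\Sigma=taa^\top+\Sigma'$ with $0\preceq\Sigma'\preceq\Lambda I$. Thus $\lambda_1\ge t$ and $\lambda_2\le\Lambda$, so the promise holds.

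Also $t\le t\langle a,v^*\rangle^2+\Lambda$, so $\sin(a,v^*)\le0.1$. A correct output has sine at most $0.1+\sqrt{0.1}<1/2$ with $a$, so it is within less than $30^\circ$ of that line. The candidate lines are at least $60^\circ$ apart. Hence the protocol accepts with probability at least $0.9$.

It follows that $t\mathsf S+2=\Omega(N/t)$. ∎

**Lemma C.3.** *For the degree-$p$ kernel, $\mathsf S=\Omega(d^{\lceil p/2\rceil}/(R\log d)^2)$. For the Gaussian kernel, $\mathsf S=\Omega(n/R^2)$.*

*Proof.* For the Gaussian kernel, apply Claim C.2 to the points $2je_1$ with $1\le j\le n/2$. Off-diagonal entries are at most $e^{-2}$, and row sums are below $2$.

For the polynomial kernel, draw $N=d^{\lceil p/2\rceil}$ uniform sign vectors, and let $a=(x/\sqrt d)^{\otimes p}$. The nonzero eigenvalues of $\mathbb E\,aa^\top$ are Fourier coefficients of the function $(\sum_tx_t/d)^p$ on the cube.

The coefficient at $I\subseteq[d]$ is $d^{-p}$ times the number of words in $[d]^p$ whose letters of odd multiplicity form $I$. Such a word has at most $\lfloor p/2\rfloor$ distinct letters outside $I$. Thus $\|\mathbb E\,aa^\top\|=O(d^{\lfloor p/2\rfloor-p})=O(1/N)$.

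For independent positive semidefinite $m\times m$ matrices $X_i$ of norm at most one, the matrix Chernoff bound [Tro15] gives $\mathbb E\|\sum X_i\|=O(\|\sum\mathbb EX_i\|+\log m)$. So $\Lambda=O(\log d)$ with probability at least $1/2$. By Hoeffding's inequality, all pairs satisfy $|\langle x,y\rangle|\le d/2$ with probability $1-o(1)$. Apply Claim C.2. ∎
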